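# Universality of solutions to an electricity spot market EPEC on radial networks

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C33, 91A10, 68Q17, 14P10.

*Key words and phrases.* Equilibrium problems with equilibrium constraints, electricity spot market, congestion, existential theory of the reals, universality.

## Abstract

We study global solutions to the equilibrium problem with equilibrium constraints (EPEC) in which generators submit quadratic bids with positive coefficients and receive nodal prices. Lines are lossless and have finite capacities. A given vector of bids can be checked by polynomially many minimum cut computations. Nevertheless, deciding whether an exact solution exists is complete for the existential theory of the reals, already for tree networks with constant marginal costs and no pivotal generator. In this class, the solution set can have the homotopy type of any finite simplicial complex, and solutions can require algebraic numbers of any degree.

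## 1 Introduction

The subject of this paper is the set of global solutions to the EPEC by which Henrion, Outrata and Surowiec [12] describe an electricity spot market. In the first part we derive necessary and sufficient conditions for such solutions in lossless networks. In the second part we use these conditions to determine how complicated the solution set can be.

The stationarity conditions of [12], which exclude congestion, and those of the sequel [13] are only necessary. They leave a continuum of candidates, and in [12] a candidate is confirmed only in a two-node example, by plotting the profits. One would like to decide from the market data whether a solution exists, and then to describe all solutions.

We show that, with positive bidding coefficients and lossless lines, the first task is polynomially equivalent to deciding the solvability of arbitrary systems of real polynomial inequalities. That is, it is ∃ℝ-complete. As to the second, every subset of a cube defined by weak polynomial inequalities with rational coefficients is, up to scaling, a projection of the equilibrium bid slopes of some market. This projection is a homotopy equivalence. The markets we construct are trees, so the lower bound and the universality result also hold for the lossless DC power flow model.

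Non-existence of equilibria in related bidding games is known from examples by Hu and Ralph [14] and Tang and Jain [19]. There are positive results for a single zone with fixed slopes [17], and for a game in which the operator moves simultaneously with the generators [16]. Borenstein, Bushnell and Stoft [2] showed that a generator may profit from congesting an otherwise uncongested line. Downward, Zakeri and Philpott [5] derived the resulting capacity conditions for Cournot competition on trees, and our Proposition 3.1 is a counterpart for quadratic bids.

Carvalho et al. [3] proved $\Sigma_2^p$-hardness of existence for games among general bilevel programs. Universality is known for mixed equilibria of finite games [4], [20], and ∃ℝ-completeness for exchange markets with Leontief utilities [9]. For the complexity of network Cournot and Bertrand games see [10], [11]. We follow [4] and [9] in reducing polynomial systems to elementary equations. In contrast to those settings, we cannot design the payoffs: a generator has one cost coefficient, and its best response is computable in polynomial time. We know of no earlier completeness or universality theorem for this market.

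The main idea is that a line transmits an entire curve of counterfactual supplies. Different price ranges of this curve serve as separate channels, so that a tree can carry an arbitrary system of equations. The variables of the system come from the continuum of stationary points observed in [12].

Section 2 introduces the model, and Section 3 characterizes its solutions. Section 4 compiles the structural properties of three small markets. These are combined in Section 5, and Section 6 draws the consequences.

## 2 Concepts and tools

Consider a connected graph with node set $V$, $|V|=N\ge2$, incidence matrix $B$, line capacities $\hat y>0$ and demands $d\ge0$, $d\neq0$. For a vector $v$ and $A\subseteq V$ we write $v(A)=\sum_{j\in A}v_j$.

The generator at node $i$ has cost $C_i(q_i)=\gamma_iq_i+\delta_iq_i^2$, with $\gamma_i>0$ and $\delta_i\ge0$. It chooses a bid $(\alpha_i,\beta_i)\in(0,\infty)^2$. Positivity is also imposed on the solutions studied in [12, (20)]. Given a *profile* of bids, the system operator solves

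$$\min\Big\{\sum_i(\alpha_iq_i+\beta_iq_i^2)\ \Big|\ q+By\ge d,\ q\ge0,\ -\hat y\le y\le\hat y\Big\}.\tag{1}$$

The optimal $q$ is unique and continuous in the bids. Generator $i$ earns $\pi_i=(\alpha_i+2\beta_iq_i)q_i-C_i(q_i)$. A *solution* is a profile in which each bid globally maximizes its generator's profit, given the other bids. The set of solutions is denoted by $\mathcal E$. Generator $i$ is *active* if $q_i>0$, and *pivotal* if (1) has no feasible point with $q_i=0$.

Put $s_i=1/(2\beta_i)$, the *slope* of the bid, and $S_i(z)=s_i(z-\alpha_i)_+$. Fix an optimal flow. The *spare capacity* of a line from $i$ to $j$ is its capacity minus the signed flow from $i$ to $j$. If this is zero, the line is *saturated* in that direction. Node $i$ *reaches* $j$ if $i=j$ or some path from $i$ to $j$ has positive spare capacity. A feasible point of (1) is optimal if and only if some $p\ge0$ satisfies

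$$q_i=S_i(p_i),\qquad p_i\ge p_j\ \text{ if $i$ reaches $j$},\qquad p^T(q+By-d)=0.\tag{2}$$

The set reached from $i$ either equals $V$ or exports at full capacity, so it contains an active generator. Define the *price* $p_i$ as the maximum of $\alpha_j+2\beta_jq_j$ over the active $j$ reached from $i$. Every multiplier in (2) dominates this vector and agrees with it at active nodes. Hence these prices satisfy (2). They are positive, so $q+By=d$.

Let $g(A)$ be $d(A)$ minus the total capacity of the lines between $A$ and its complement. Then $r(A):=q(A)-g(A)$ is the total spare capacity into $A$. The function $r$ is nonnegative and submodular.

The class ∃ℝ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. We use two published facts.

* A problem lies in ∃ℝ if its positive instances are exactly those having a real certificate accepted by a polynomial-time algorithm with exact real arithmetic and comparisons [7].
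* It is ∃ℝ-hard to decide whether a system of equations of the forms $x=1$, $x+x'=x''$, $xx'=1$ has a solution in $[1/2,2]^n$ [1].

## 3 Global Optimality Conditions

As in [15], we let a generator choose a point on its residual demand curve. For $z>0$ put

$$H_z(A)=g(A)-\sum_{j\in A\setminus i}S_j(z),\qquad D_i(z)=\max_{A\ni i}H_z(A)-\max_{A\not\ni i}H_z(A).$$

The function $D_i$ is continuous, piecewise affine and independent of the bid of $i$.

**Lemma 3.1.** *For every profile,*

$$D_i(z)=q_i-\min_{A\ni i}\Big\{r(A)+\sum_{j\in A\setminus i}(S_j(z)-q_j)_+\Big\}\qquad(z\ge p_i),\tag{3}$$

$$D_i(z)=q_i+\min_{A\not\ni i}\Big\{r(A)+\sum_{j\notin A,\,j\ne i}(q_j-S_j(z))_+\Big\}\qquad(z\le p_i).\tag{4}$$

*In particular, $D_i$ is nonincreasing and $D_i(p_i)=q_i$.*

*Proof.* Put $e_j=S_j(z)-q_j$ for $j\ne i$, $e_i=0$, and $\phi=r+e$. Then $D_i(z)=q_i-\min_{A\ni i}\phi(A)+\min_{A\not\ni i}\phi(A)$.

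Let $A_0=\{j\mid p_j>z\}$ in case (3), and $A_0=\{j\mid p_j\ge z\}$ in case (4). By (2), $r(A_0)=0$, $e\le0$ on $A_0$ and $e\ge0$ elsewhere. Therefore

$$\phi(A)-\phi(A_0)=r(A)+e_+(A)+e_-(V\setminus A)\ge0.$$

In case (3) we have $i\notin A_0$. Replacing $A$ by $A\cup A_0$ removes the third term and, by submodularity, increases neither of the others. In case (4) we have $i\in A_0$, and replacing $A$ by $A\cap A_0$ removes the second term in the same way. □

By the max-flow min-cut theorem, the minimum in (3) is the largest flow into $i$ through the spare capacities when each $j$ offers $(S_j(z)-q_j)_+$. The minimum in (4) is the largest flow out of $i$ when each $j$ absorbs up to $(q_j-S_j(z))_+$.

**Theorem 3.1.** *A profile is a solution if and only if, for all $i$, we have $\pi_i\ge0$ and*

$$zD_i(z)-C_i(D_i(z))\le\pi_i\quad\text{whenever }D_i(z)>0.$$

*This can be checked with polynomially many arithmetic operations and comparisons.*

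*Proof.* By Lemma 3.1, every bid of $i$ leads to a point on the graph of $D_i$. Conversely, let $D_i(z)>0$. Take $\alpha_i=z/2$ and the slope for which $S_i(z)=D_i(z)$. Then $z$ is the only zero of $S_i-D_i$, so this bid leads to $(z,D_i(z))$. The bid $(\gamma_i,\delta_i+1)$ guarantees a nonnegative profit. This proves the equivalence.

The function $H_z$ is supermodular, and $H_z(A)-H_z(A')$ is nonincreasing in $z$ for $A'\subseteq A$. Hence, in each of the two maxima defining $D_i$, the largest maximizers are nested as $z$ varies (cf. [8]). Between consecutive values $\alpha_j$, each maximum is therefore convex with at most $N$ affine pieces. For large $z$ the maximizers are $\{i\}$ and $\emptyset$.

One minimum cut computation yields a supporting line at a given $z$. Evaluating repeatedly at intersections of known supporting lines finds all pieces with $O(N)$ such computations per interval [6]. It remains to maximize a quadratic on each piece. □

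From now on $\delta=0$ unless stated otherwise, and $m_i:=p_i-\gamma_i$. The condition of Theorem 3.1 then reads $(z-\gamma_i)D_i(z)\le\pi_i$ for all $z\ge\gamma_i$. A *zone* is a maximal connected set of nodes with equal prices.

**Lemma 3.2.** *At a solution, the following hold.*

1. *Generator $i$ is active if and only if $p_i>\gamma_i$.*
2. *If $i$ is active and $-\sigma_i^-$, $-\sigma_i^+$ are the left and right derivatives of $D_i$ at $p_i$, then $m_i\sigma_i^-\le q_i\le m_i\sigma_i^+$.*
3. *Let $Z$ be a zone with price $p$ whose generators are all active. Then its nodes reach one another, $|Z|\ge2$, and*

$$q_i=m_i\,s(Z\setminus i)>(1-\gamma_i/p)\,q(Z\setminus i)\qquad(i\in Z).\tag{5}$$

*Proof.* Suppose $q_i>0$ and $p_i\le\gamma_i$. Then $\pi_i\ge0$ forces $p_i=\gamma_i$, and a slightly higher $z$ is profitable. If $q_i=0$, then $i$ reaches an active generator with the same price. By (4), $D_i(z)>0$ for $z<p_i$, whence $p_i\le\gamma_i$. This proves 1. Statement 2 is the first-order condition at $z=p_i$.

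For 3, note that prices are monotone along paths with spare capacity. By the flow interpretation, $\sigma_i^+$ is the total slope of the other nodes of $Z$ that reach $i$, and $\sigma_i^-$ is the total slope of the other nodes of $Z$ reached from $i$. If $Z$ were not strongly connected, some strong component would have a leaving arc but no entering arc within $Z$. Its members would have $\sigma_i^->\sigma_i^+$, contradicting 2. This gives the equation in (5), and hence $|Z|\ge2$. The inequality follows from $q_j=s_j(p-\alpha_j)<ps_j$. □

The equation in (5) is what the strong stationarity relations (46)–(48) of [12] give when all generators are active.

We record two elementary facts. Let $m=p-\gamma>0$ and $\sigma\ge0$. First,

$$(z-\gamma)(q-\sigma(z-p))\le mq\quad\text{whenever }(z-p)(q-m\sigma)\le0.\tag{6}$$

Second, if $q=m\sigma$ and $0\le u\le\sigma$, then

$$(z-\gamma)(q-r-u(z-p))\le mq\ \ \forall z\ge p\iff r\ge m(\sqrt\sigma-\sqrt u)^2.\tag{7}$$

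Indeed, with $z-\gamma=km$, the inequality on the left reads $r\ge m(\sigma+u-uk-\sigma/k)$. Take the supremum over $k\ge1$.

**Proposition 3.1.** *Let $p>\max_i\gamma_i$. The solutions with common price $p$ that admit an optimal flow saturating no line correspond exactly to the vectors $s>0$ for which $q_i:=m_is(V\setminus i)$ satisfies $q(V)=d(V)$, $q_i<ps_i$ and*

$$r(A)\ge m_i\Big(\sqrt{s(V\setminus i)}-\sqrt{s(A\setminus i)}\Big)^2\qquad(i\in A\subseteq V).\tag{8}$$

*These vectors form a convex set.*

*Proof.* Necessity follows from Lemma 3.2, (3) and (7).

Conversely, (8) gives $r(A)>0$ for $\emptyset\ne A\ne V$. The Gale–Hoffman theorem [18] then provides a feasible flow saturating no line. With $\alpha_i=p-q_i/s_i$, this flow satisfies (2). Higher prices are unprofitable by (3) and (7). Lower prices are unprofitable by (4) with $A=\emptyset$ and by (6).

Finally, $q$ is linear in $s$, and $\sigma+u-2\sqrt{\sigma u}$ is convex. □

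## 4 Structural Properties

From here on the network is a tree. For a line from $a$ to $b$, the *response* $R_{ab}(z)$ is the largest flow that the offers $(S_j(z)-q_j)_+$ can deliver to $a$ through this line. If $r_{ba}$ is the spare capacity from $b$ to $a$, then

$$R_{ab}(z)=\min\Big\{r_{ba},\,(S_b(z)-q_b)_++\sum_{j\ne a}R_{bj}(z)\Big\},\qquad D_a(z)=q_a-\sum_bR_{ab}(z)\quad(z\ge p_a),\tag{9}$$

where the sums run over neighbours. By (2), $R_{ab}(z)=0$ for $z\le p_b$.

### 4.1 Cells and their states

Our trees consist of stars, called *cells*. A cell has a hub, numbered 1, and two or three leaves. Cells are joined by lines called *ties*, to which we give a direction. The *load* of a node is its demand, plus the capacities of its outgoing ties, minus those of its incoming ties. We specify loads instead of demands.

There are three types of cell. An L-cell provides a linear variable, a P-cell provides a parabola, and a T-cell tests an inequality.

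| Cell | Costs | Loads | Capacities of the lines to the leaves |
|---|---|---|---|
| $L(p,h,\lambda)$ | $p-9h,\ p-9h,\ p-10h,\ p-10h$ | $820\lambda,\ 0,\ 0,\ 0$ | $820\lambda,\ 160\lambda,\ 291\lambda$ |
| $P(\gamma,h,\lambda)$ | $\gamma,\ \gamma,\ \gamma,\ \gamma$ | $87\lambda-c,\ 0,\ \frac{33\lambda+c}2,\ \frac{33\lambda+c}2$ | $120\lambda,\ \frac{33\lambda-c}2,\ \frac{33\lambda-c}2$ |
| $T(c,\Pi)$ | $1,\ 2,\ 1$ | $\Pi+c,\ 0,\ 0$ | $\Pi-c,\ c$ |

Every tie ends at the hub of an L-cell or a P-cell, and the following rules apply.

* An L-cell has $p\ge\max\{300h,6\}$, so its costs exceed 5. Its outgoing ties start at the hub, have total capacity at most $100\lambda$, and lead to cells whose costs are at least $p+14h$.
* A P-cell has $[\gamma,\gamma+2h]\subseteq[1000,1001]$ and $c=30\lambda h/(3000-\gamma)<\lambda$. Its only incoming tie comes from an L-cell and has capacity $8\lambda$. Its outgoing ties have capacity $c$ and lead from leaves 3 and 4 to two separate cells $L(3000,1,\lambda)$, its *floors*.
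* A T-cell has $\Pi\ge4c$ and a single tie, of capacity $c$, from its hub to an L-cell.
* Every $L(p,h,\lambda)$ receives the tie of its own cell $T(\lambda,\lambda(p-1))$, its *guard*.

All demands are nonnegative and at most the total capacity of the incident lines. Thus no generator is pivotal.

A *state* of a cell prescribes a common price, the outputs and the slopes. It determines the bids through $\alpha_j=p_j-q_j/s_j$, and we require these bids to be positive.

* State $x$ of an L-cell has price $p$, outputs $\lambda(225,225,90+10x,280-10x)$ and slopes $\frac\lambda h(4,4,20-x,1+x)$.
* State $t$ of a P-cell has price $\gamma+h/t$, outputs $\lambda(60-30t,60-30t,30t,30t)$ and slopes $s_j=t(40\lambda-q_j)/h$.
* A state of a T-cell has price $1+m$ with $0<m\le1$, outputs $(\Pi,0,c)$, and slopes with $ms_3\le\Pi\le ms_2$. It is *standard* if $m=1$ and all slopes equal $\Pi$.

### 4.2 Necessary conditions

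**Lemma 4.1.** *At every solution, the following hold.*

1. *All generators of L-cells and P-cells are active, and each such cell lies within one zone.*
2. *Every T-cell is in a state, and the response $R$ of its tie satisfies*
$$(z-1)(c-R(z))\le m\Pi\qquad(z\ge1+m).\tag{10}$$
3. *The price of $L(p,h,\lambda)$ is at most $p$.*

*Proof.* We have $q_1+q_2\ge g(\{1,2\})$. This is at least $169\lambda$ in an L-cell and equals $54\lambda$ in a P-cell. If leaf 2 is active, it exports, so the hub reaches it and $p_1\ge p_2>\gamma_1$. Thus the hub is active in any case.

An inactive leaf could not saturate its line towards the hub. It would have $p_j\ge p_1>\gamma_j$, contradicting Lemma 3.2. So all these generators are active, and (5) applies to every zone with price above 2. Since an active generator cannot form a zone alone, a leaf without a tie lies in the zone of its hub.

Leaf 3 or 4 of a P-cell produces at most $33\lambda$. If it lay in the zone of its floor, whose price exceeds 2990, then (5) would make its output greater than $169\lambda/2$. Hence it also lies in the zone of its hub. This proves 1.

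Consider a T-cell and suppose $p_1>2$. As above, both leaves are active and lie in the zone of the hub. Then (5) gives the contradiction

$$c\ge q_3>\tfrac12(q_1+q_2)\ge\tfrac12(\Pi-2c)\ge c.$$

So $p_1\le2$, and the tie is saturated. Leaf 2 is inactive, since otherwise $p_1\ge p_2>2$. Thus $q_1+q_3=\Pi+c$. The hub is active, hence so is leaf 3, and all three nodes have a common price $1+m$.

By (9), $D_1(z)\ge q_1-(\Pi-c)-(c-q_3)-R(z)=c-R(z)$. Taking $z=5$ gives $\pi_1\ge4c$. If $q_3<c$, then leaf 3 reaches the hub, and Lemma 3.2 yields $c>q_3\ge ms_1>\pi_1/2$, which is impossible. So $q_3=c$, $q_1=\Pi$, and (10) follows.

At the hub, $\sigma_1^-=s_3$. Moreover, $\sigma_1^+>0$ requires $\alpha_2=1+m$, and then $\sigma_1^+=s_2$. Lemma 3.2 now gives the slope inequalities. This proves 2.

For 3, apply (10) to the guard, with $z$ equal to the price of the L-cell. □

In particular, all ties leaving T-cells and L-cells are saturated.

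**Lemma 4.2.** *At a solution, suppose that the incoming ties of an L-cell start at prices below its costs. Then the cell is in some state $x$.*

*Proof.* Choose units with $\lambda=h=1$. The cell is a zone, with some price $p'$. Let $m=m_1=m_2$. Then $m\le9$ by Lemma 4.1, and $m_3=m_4=m+1\ge10m/9$. Put $a=s_1+s_2$ and $b=s_3+s_4$. Summing the equations (5) gives

$$820=m(a+2b)+(m+1)(2a+b)\ge\tfrac m9(29a+28b),$$

with equality only if $m=9$.

For $p'\le z\le p+14$, no tie delivers anything to the hub. Leaves 3 and 4 have total spare capacity $451-q_3-q_4$. Hence

$$(z-\gamma_1)\big(369-q_2-s_2(z-p')\big)\le mq_1,\tag{11}$$

and the same holds with 1 and 2 interchanged. Add these two inequalities at $z=\gamma_1+5m/2<p+14$ and use $q_1+q_2=m(a+2b)$. The result is $1845\le\frac m4(29a+28b)$.

Since $4\cdot1845=9\cdot820$, equality holds throughout. Thus $m=9$, and the left side of (11) has an interior maximum, with value $9q_1$, at $z-\gamma_1=22.5$. This means $22.5^2s_2=9q_1=81(s_2+b)$, so $b=21s_2/4$. Likewise $b=21s_1/4$. Now $29a+28b=820$ gives $s_1=s_2=4$ and $b=21$. The outputs follow from (5). □

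For a P-cell, put $z_1=\gamma+6h/5$ and $z_2=\gamma+4h/3$, and let $R$ be the response of its incoming tie. At a solution, $R(z)=0$ for $z\le\gamma$, and $R\le16\lambda$ everywhere.

**Lemma 4.3.** *At a solution with $R(z_1)>0$, the P-cell has price $\gamma+h/(1+\tau)$ for some $\tau\in(-1/6,1/10)$. Its floors are in states, and*

$$R(z_1)\le\lambda(8+48\tau),\qquad R(z_2)\le\lambda\big(\tfrac{38}3-\tfrac{40}3\tau+80\tau^2\big).\tag{12}$$

*Proof.* The price is below $z_1$. Hence the cell is a zone, and Lemma 4.2 applies to its floors, which have price 3000. For $j=3,4$, the spare capacity from the hub to $j$ is $q_j-c$. So $D_j(3000)\ge c$, and $\pi_j\ge30\lambda h$.

Choose units with $\lambda=h=1$, measure prices from $\gamma$, and write the price as $1/t$. By (5), the slopes sum to $40t$ and $s_j=t(40-q_j)$. The profit bound says that $q_3,q_4\ge30t$. Since $q_3<33$, we get $t<1.1$.

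By (9), $R(z_1)\le40(z_1t-1)=48t-40$. With $Q=q_3+q_4\ge60t$, formula (9) also gives

$$R(z_2)\le66-Q+(s_1+s_2)(z_2-1/t)=106-40z_2t-Q(2-z_2t)\le106-\tfrac{520}3t+80t^2.$$

Substitute $t=1+\tau$. □

### 4.3 Sufficient conditions

Call a profile *ordered* if each cell has a common price, L-cells and P-cells have prices above their costs, and every tie starts at a price below all costs in its target cell. All ties are then saturated. By (2), assigning states to all cells, with $x$ near 0 and $t$ near 1, produces an ordered profile with the prescribed prices and outputs.

**Lemma 4.4.** *There is an absolute constant $x_0>0$ such that the following hold in an ordered profile.*

1. *A generator of an L-cell or a P-cell that satisfies the equation in (5) gains nothing from a lower price.*
2. *In an L-cell in a state with $|x|\le x_0$, all bids are optimal.*
3. *In a P-cell in a state $t=1+\tau$ with $|\tau|\le x_0$, whose floors are in states, all bids are optimal. Equality holds in (12), and $R(z)=16\lambda$ for $z\ge\gamma+2h$.*
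4. *In a T-cell in a state, the bids of the leaves are optimal and that of the hub is locally optimal. The latter is optimal if (10) holds.*

*Proof.* For 1, the nodes that $i$ reaches outside its cell $Z$ have prices below $\gamma_i$, so they absorb nothing at $z\ge\gamma_i$. Hence $D_i(z)\le q_i+s(Z\setminus i)(p_i-z)$ for $\gamma_i\le z\le p_i$, and (6) applies.

For higher prices, omitting the responses of ties can only increase $D_i$. By (7), it suffices to check (8) within the cell. Take $\lambda=h=1$, and note that (8) is automatic when $r(A)\ge q_i$.

In an L-cell, this disposes of all sets missing node 1 or node 2. The whole cell gives $0\ge0$. For $A=\{1,2\}$, the inequality is $81\ge9(5-2)^2$, for every $x$. At $x=0$, the remaining two sets give strict inequalities:

$$\begin{aligned}
A=\{1,2,4\}:&\quad70>\max\big\{9(5-\sqrt5)^2,\ 10(\sqrt{28}-\sqrt8)^2\big\},\\
A=\{1,2,3\}:&\quad11>\max\big\{9(5-\sqrt{24})^2,\ 10(3-\sqrt8)^2\big\}.
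\end{aligned}$$

They persist for small $x$. The bids are positive for small $x$ because $p\ge300h$. This proves 2.

In a P-cell at $t=1$, all outputs are 30 and all slopes are 10. The leaves have spare capacities $90,3,3$ towards the hub. For proper subsets containing the hub, (8) holds strictly, since

$$90>30,\qquad3>(\sqrt{30}-\sqrt{20})^2,\qquad6>(\sqrt{30}-\sqrt{10})^2.$$

So it holds for $t$ near 1. Sets missing the hub are harmless for leaf 2. For $j=3,4$, they contribute the branch $c-R_F(z)$ to $D_j$, where $R_F$ is the response of the tie to the floor. In the original units, $R_F(z)\ge\min\{c,4\lambda(z-3000)_+\}$. By (6), the profit on this branch is at most $c(3000-\gamma)=30\lambda h=\pi_j$.

At $t=1$, the breakpoints of $R$ are $\gamma+h$, $\gamma+1.3h$ and $\gamma+1.5h$. At the second one leaves 3 and 4 saturate, and at the third one the tie does. As $1.2<1.3<4/3<1.5$, the assertions on $R$ follow for $t$ near 1. This proves 3.

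In a T-cell with price $p=1+m$, leaf 2 has $D_2(z)\le0$ for $z\ge2$. Leaf 3 cannot sell more than $c$, and $D_3(z)\le(c-s_2(z-p))_+$ for $z\ge p$. At the hub,

$$D_1(z)\le\Pi+s_3(p-z)\quad(z\le p),\qquad D_1(z)\le\max\{\Pi-s_2(z-p),\,c-R(z)\}\quad(z\ge p).$$

Near $p$, the first term of the maximum is the larger one. Now 4 follows from (6). □

## 5 Universality of Radial Markets

**Theorem 5.1.** *Let $K=\{\omega\in[-1,1]^n\mid f_k(\omega)\ge0\text{ for all }k\}$, where the finitely many polynomials $f_k$ are given by their monomials and rational coefficients. One can construct in polynomial time a market with rational data, generators $i_1,\dots,i_n$ and a rational $\varepsilon>0$ with the following properties.*

1. *The network is a tree of diameter at most 10, $\delta=0$, and no generator is pivotal.*
2. *The map $(\alpha,\beta)\mapsto\varepsilon^{-1}(s_{i_1}-1,\dots,s_{i_n}-1)$ sends $\mathcal E$ onto $K$ and is a homotopy equivalence. In particular, $\mathcal E=\emptyset$ if and only if $K=\emptyset$.*

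### 5.1 Sources, buses and readers

**Lemma 5.1.** *One can compute in polynomial time a system*

$$\ell_j(X)\ge b_j\varepsilon\quad\text{for all }j,\qquad\eta_k=\xi_k^2\quad\text{for all }k,\tag{13}$$

*of the following kind. The vector $X$ contains $X_0,\dots,X_n$ and, among its other components, the disjoint pairs $(\xi_k,\eta_k)$. The linear forms $\ell_j$ are independent of $\varepsilon$, and $b_j\in\{-1,0,1\}$, with $b_j=1$ for exactly one $j$. For every $\varepsilon\in(0,1]$, the linear inequalities imply $\|X\|_\infty\le4\varepsilon$, and $X\mapsto(X_1,\dots,X_n)/\varepsilon$ is a homeomorphism from the solution set of (13) onto $K$.*

*Proof.* Introduce variables for the monomials. Then $K$ is described by affine inequalities and equations $\omega_k=\omega_i\omega_j$, with all variables in $[-1,1]$. Put $X_i=\varepsilon\omega_i$ and impose $X_0=\varepsilon$. The inequalities become homogeneous, and each product equation becomes

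$$(X_0+X_k)^2-(X_0-X_k)^2=(X_i+X_j)^2-(X_i-X_j)^2.$$

For each square, introduce a pair $(\xi,\eta)$, equate $\xi$ to the bracket and replace the square by $\eta$. Finally, bound every variable in modulus by $4X_0$. This excludes no solution. □

Consider an L-cell in state $x$ whose ties are saturated. Let $Y$ be the sum of the responses of its outgoing ties. By (9), an incoming tie of capacity $\kappa$ has response

$$\min\{2\kappa,\ \lambda\rho((z-p)/h,x)+Y(z)\},$$

where $\rho(u,x)=0$ for $u\le0$ and otherwise

$$\rho(u,x)=4u+\min\{4u,595\}+\min\{(20-x)u,70-10x\}+\min\{(1+x)u,11+10x\}.$$

Since $\rho\ge4u$, inequality (6) shows that the cell's guard satisfies (10) with $m=1$.

A superscript 0 will denote *nominal* responses, which are those obtained when all $x=0$ and all $t=1$.

A *source* with pivot $\zeta$ and width $h$ is a cell $L(\zeta-10h,h,h)$ without outgoing ties, attached by a tie of capacity $100h$. Its *window* is $I=(\zeta-6.5h,\zeta+h)$. Its nominal response has breakpoints at $\zeta+uh$ for $u\in\{-10,-6.5,1,4.875\}$. The response is concave in $x$. Differentiating at $x=0$ therefore gives, for every state and every $z$ that is not a breakpoint,

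$$R(z)-R^0(z)\le x(z-\zeta)\mathbf 1_I(z).\tag{14}$$

Equality holds if $|x|$ is small relative to the distance of $z$ from the breakpoints.

A *bus* is a cell $L(p,1/100,\lambda)$ with $p\in\{10,20\}$. In any state of a bus, $\alpha_4>0$ implies $1+x>1/10$. Hence, regardless of $x$,

$$\lambda\rho(100(z-p),x)=\Lambda(z-z_b)\quad(z\ge22),\qquad\text{where }\Lambda=400\lambda,\ z_b=p-1.69.$$

For a bus we write $\Delta=Y-Y^0$. Let $w\in[1000,1001]$, $\theta\ge0$ and $|b|\le1$, and put $W=w-1$ and $U=\Lambda+\theta$. A *reader* at $w$ with threshold $b$ is a T-cell tied to the bus, with

$$c=\Lambda(w-z_b)+Y^0(w)+WU,\qquad\Pi=W(WU-b).$$

**Lemma 5.2.** *Given $\nu\in(0,1)$, there is a bound on $\Lambda$, depending only on $\nu$, $\theta$ and $Y^0(w)$, above which the following holds. We have $\Pi\ge21c$, and condition (10) with $m=1$ is equivalent to*

$$(z-1)\big(Y(z)-Y^0(w)-\theta(z-w)\big)+U(z-w)^2\ge Wb\qquad(|z-w|\le\nu).\tag{15}$$

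*Proof.* As $\Lambda\to\infty$, the ratio $c/\Lambda$ has a limit below 2002, while $\Pi/\Lambda\to W^2$. So eventually $\Pi\ge21c$, which settles $z\le22$.

For $z\ge22$, the truncation of the response at $2c$ does not affect (10). Substitution turns (10) into the inequality in (15). For $|z-w|\ge\nu$, this inequality holds once $U$ is large, because $Y\ge0$. □

We always choose $\Lambda$ this large. Since $m\le1$, condition (15) then holds at every solution. We use two kinds of reader.

For a *smooth reader*, $Y^0$ is affine on $[w-\nu,w+\nu]$, $\theta$ is its slope, and $b=0$. Suppose that $\Delta(z)\le e_0+e_1(z-w)$ on this interval, and put

$$\xi=We_1-e_0,\qquad\eta=4UWe_0.\tag{16}$$

With $u=(z-w)/(z-1)$, we have the identity

$$(z-1)(e_0+e_1(z-w))+U(z-w)^2=\frac{(z-1)^2}{4UW^2}\big(\eta-\xi^2+(\xi+2UWu)^2\big).$$

It has three consequences.

* **(S1)** If $e_0=0$, then (15) forces $e_1=0$.
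* **(S2)** If $|\xi|$ is small enough, then (15) forces $\eta\ge\xi^2$. To see this, take $u=-\xi/(2UW)$.
* **(S3)** If $\Delta$ equals the affine bound and $\eta\ge\xi^2$, then (15) holds.

A *sharp reader* comes with a *marker*. This is a cell $L(w,h',h')$ attached to the bus by a tie of capacity $h'$. Its nominal response rises from 0 at $w$, with slope 29, to the constant $2h'$. We require the rest of $Y^0$ to be affine on $[w-\nu,w+\nu]$, denote its slope by $\theta-1$, and take $\nu<2h'/29$. On this interval, $Y^0(z)-Y^0(w)-\theta(z-w)\ge|z-w|$. Therefore:

* **(S4)** Condition (15) implies $\Delta(w)\ge b$. The converse holds if $\Delta$ is affine on the interval, with slope at most $1/2$ in modulus.

### 5.2 Construction of the market

There is one *main bus*, with $p=10$. All other buses have $p=20$ and are called *sub-buses*. Each sub-bus is attached to the main bus by a tie so large that its response is never truncated for $z\le1002$. On the relevant price range, $\Delta$ for the main bus is then the sum of the changes $R-R^0$ over all sources, markers and P-cells.

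**Step 1: variables.** For each unpaired component of $X$, attach a source to the main bus. Its state is the value of that component. For each pair $(\xi_k,\eta_k)$, attach two sources with pivots $\zeta$ and $\zeta+7h$ to a new sub-bus. These *primary* sources have a common width $h$. We arrange that the intervals $[\zeta-10h,\zeta+12h]$, one for each unpaired component and each pair, are disjoint subsets of $(1000.5,1001)$.

Give the sub-bus of each pair a smooth reader at $w=\zeta+3h/4$, which lies in both windows. For states $x,x'$, inequality (14) gives an affine bound with

$$e_0=\tfrac34hx-\tfrac{25}4hx',\qquad e_1=x+x'.$$

Define $(\xi_k,\eta_k)$ by (16). In this way $X$ becomes an invertible linear function of the primary states. Points at distance less than $h/2$ from a primary pivot lie in that source's window, lie in no other primary window, and are not breakpoints of any primary source.

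**Step 2: constraints.** For each pair $(\xi,\eta)$, attach a P-cell with $\lambda=\mu$ to the main bus. The ranges $[\gamma,\gamma+2h]$ of these cells are disjoint subsets of $(1000,1000.5)$. Choose distinct points $w_j$ in the latter interval, outside these ranges. A *row* consists of a point, a linear form and a threshold. We use the rows

$$(w_j,\ \mu\ell_j,\ \mu b_j\varepsilon),\qquad(z_1,\ -48\mu\xi,\ 0),\qquad\big(z_2,\ \mu(\tfrac{40}3\xi-80\eta),\ 0\big),$$

the last two for each P-cell.

Express the forms in the primary states, and choose $\mu\le1$ so small that all coefficients have modulus below $h$. By splitting each term in two, write every form as a sum of terms $ax$ such that all coefficients $a$ in all rows are distinct and satisfy $|a|<2h$.

**Step 3: wires.** Consider a term $ax$ of the row at $w$, and let $\zeta$ be the pivot of the source with state $x$. Put

$$v=\zeta+a/6.5,\qquad h_0=(v-w)/7.5,\qquad\zeta_0=v-h_0=w+6.5h_0.$$

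The row points and the points $v$ are called *checkpoints*. They are pairwise distinct.

The *wire* of the term consists of a new sub-bus, two sources with pivot $\zeta_0$ and widths $h^-<h_0<h^+$, and a smooth reader at $\zeta_0$. Choose $h^\pm$ so close to $h_0$ that $w$ and $v$ are the only checkpoints in the larger window that are not in the smaller one. Also avoid the finitely many widths for which a checkpoint is a breakpoint. We denote the states of the two sources by $x^\pm$.

**Step 4: tests.** At every checkpoint, give the main bus a marker and a sharp reader. The threshold is that of the row, or 0 at a point $v$. Take $h'$ smaller than all distances between checkpoints. Apart from its own marker, no cell has a nominal breakpoint at a checkpoint, so a suitable $\nu$ exists.

The parameter $\lambda$ of each bus is chosen after its outgoing ties. It is taken large enough for Lemma 5.2 and for the rules of Section 4.1. All floors and guards are added. Every node then has distance at most 5 from the hub of the main bus.

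**Step 5: choice of $\varepsilon$.** For $\|X\|_\infty\le4\varepsilon$, define a profile $\Gamma(X)$ as follows.

* The primary sources have the states corresponding to $X$.
* The wire of the term $ax$ has $x^+=-x^-=-ax/(6.5h_0)$.
* The P-cell of the pair $(\xi,\eta)$ has $t=1+\xi$.
* All other L-cells have state 0, and all T-cells are standard.

The states $x$ and $t-1$ are linear in $X$, with coefficients independent of $\varepsilon$. Choose $\varepsilon<1/80$ so small that (S2) applies to all pairs with $|\xi|\le4\varepsilon$, and that every $\Gamma(X)$ has the following properties. Lemma 4.4 applies to all cells. On the interval of each reader, (14) is an equality for the sources below its bus. On the interval of each sharp reader, $\Delta$ is affine with slope at most $1/2$ in modulus.

The parameters are chosen in a fixed number of stages. At each stage they must avoid polynomially many rational values, or respect bounds formed from sums, minima and bounded-degree rational expressions in earlier data. They can therefore be computed in polynomial time and have polynomial encoding length.

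### 5.3 Proof of Theorem 5.1

Statement 1 holds by construction.

*Every solution of (13) gives a solution of the market.* Let $X$ solve (13). By Lemma 4.4, only condition (10) needs to be checked at $\Gamma(X)$. The guards satisfy it, and the smooth readers satisfy it by (S3).

A wire contributes $h_0x^+=-ax/6.5$ to $\Delta(v)$ and $-6.5h_0x^+=ax$ to $\Delta(w)$. It contributes zero at all other checkpoints. At $v$, the primary source contributes $ax/6.5$, so $\Delta(v)=0$. At $w_j$ we get $\Delta(w_j)=\mu\ell_j(X)\ge\mu b_j\varepsilon$. At $z_1$ and $z_2$, the wires cancel the change in the response of the P-cell, by equality in (12) and $\eta=\xi^2$. So (S4) shows that $\Gamma(X)\in\mathcal E$.

*Every solution of the market gives a solution of (13).* By Lemmas 4.1 and 4.2, all L-cells other than the floors are in states. Let $X$ correspond to the primary states. We do not yet know that any state is small, so we use only the upper bound (14).

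For a wire, (14) gives $\Delta(z)\le(x^++x^-)(z-\zeta_0)$ on its sub-bus near $\zeta_0$. By (S1), $x^++x^-=0$. Its contribution to the main bus is thus at most $h_0x^+$ at $v$, at most $-6.5h_0x^+$ at $w$, and at most zero at the other checkpoints.

Markers contribute at most zero at all checkpoints, and so do P-cells at checkpoints outside their ranges. Indeed, at such a point either the response necessarily vanishes, or the nominal response already equals twice the capacity of the tie.

The reader at $v$ now gives $0\le h_0x^++ax/6.5$. Hence the wire contributes at most $ax$ at $w$. Primary sources contribute nothing at row points. The readers at the points $w_j$ therefore yield all linear inequalities of (13). In particular $\|X\|_\infty\le4\varepsilon$, and (S2) gives $\eta\ge\xi^2$ for each pair.

For the P-cell of this pair, the readers at $z_1$ and $z_2$ yield

$$R(z_1)\ge\mu(8+48\xi)>0,\qquad R(z_2)\ge\mu\big(\tfrac{38}3-\tfrac{40}3\xi+80\eta\big).$$

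Comparison with (12) gives $\tau\ge\xi$ and

$$0\le\eta-\xi^2\le(\tau-\xi)\big(\tau+\xi-\tfrac16\big).$$

The last factor is negative, because $\tau<1/10$ and $|\xi|<1/20$. Hence $\tau=\xi$ and $\eta=\xi^2$, so $X$ solves (13). We have also shown that the profile is ordered, and that all L-cells and P-cells have the same prices as in $\Gamma(X)$.

Let $i_k$ be leaf 4 of the source of $X_k$. Then $s_{i_k}=1+X_k$, so the map in statement 2 sends $\mathcal E$ onto $K$.

*Homotopy equivalence.* We deform each solution into $\Gamma(X)$ within $\mathcal E$, keeping $X$ fixed.

First, in each T-cell, move the slopes linearly to $s_1=s_2=s_3=\Pi/m$. Then raise $m$ linearly to 1, keeping this relation. The cell remains in a state and (10) remains true, so its bids stay optimal by Lemma 4.4. The other generators are unaffected. They can draw nothing through the saturated tie, and can sell to the cell only at prices below their costs.

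Next, move the remaining slopes and outputs linearly to those of $\Gamma(X)$, with prices fixed. The balance equations, the capacity constraints, the equations in (5) and the conditions $q_j<p_js_j$ are linear, so they persist. Lower prices remain unprofitable by Lemma 4.4.

For $z\ge p_i$, the offers in (3) are $s_j(z-p_j)_+$. Thus $D_i(z)$ is a maximum of affine functions along the segment, while $\pi_i$ is affine. The inequality $(z-\gamma_i)D_i(z)\le\pi_i$ holds at both ends, and hence throughout.

These moves depend continuously on the initial solution and fix the profiles $\Gamma(X)$. They form a deformation retraction of $\mathcal E$ onto $\{\Gamma(X)\mid X\text{ solves (13)}\}$. By Lemma 5.1, the map in statement 2 sends this set homeomorphically onto $K$. □

## 6 Consequences for the Spot Market EPEC

**Theorem 6.1.** *For lossless markets with rational data, costs $\gamma_i>0$, $\delta_i\ge0$ and positive bidding coefficients, deciding whether a solution exists is ∃ℝ-complete. It remains so for trees of diameter at most 10 with $\delta=0$ and no pivotal generator. This holds even if the input includes a local solution at which all bids but one are globally optimal.*

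*Proof.* A profile is a real certificate that can be checked by Theorem 3.1, so the problem lies in ∃ℝ by [7]. For hardness, transform the system of [1] affinely to $[-1,1]^n$ and apply Theorem 5.1.

The vector $X=0$ violates exactly one inequality of (13). By the first part of Section 5.3, the profile $\Gamma(0)$ therefore satisfies (10) in all T-cells but one. By Lemma 4.4, the hub of that cell is locally optimal, and all other bids are globally optimal. □

In particular, the problem is NP-hard. Unless NP = ∃ℝ, solvability has no discrete certificates that can be checked in polynomial time.

**Corollary 6.1.** *Consider the tree markets of Theorem 5.1.*

1. *Every finite simplicial complex is homotopy equivalent to the solution set of such a market.*
2. *For every real algebraic number $\vartheta$, there are such a market and a generator $i$ for which $\mathcal E\neq\emptyset$ and $\mathbb Q(\beta_i)=\mathbb Q(\vartheta)$ at every solution.*

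*Proof.* A complex on $n$ vertices is realized by the conditions $\omega\ge0$, $\sum_j\omega_j=1$ and $\prod_{j\in J}\omega_j=0$ for every non-face $J$. For 2, scale $\vartheta$ into $[-1,1]$ by a nonzero rational factor. Let $K$ be the resulting single point, described by its minimal polynomial and an isolating interval. □

**Remark 6.1.** These results concern exact solutions, and the construction uses data of widely different magnitudes. We make no claim about approximate solutions, strictly positive losses or nonpositive bidding coefficients.

For constant marginal costs, Proposition 3.1 describes the uncongested solutions at a given price above all costs by explicit convex inequalities. With congestion, the stationarity equations (5) within each zone of active generators are just as simple. The difficulty comes from deviations to distant prices, which couple the stationary continua of different zones and can impose any bounded system of weak polynomial inequalities on them.
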